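\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\slk}{sl}
\DeclareMathOperator{\poly}{poly}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Integer inverse optimization under the weighted span objective:\\
a threshold at linear approximation ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inverse optimization problem asks for a change of the costs that makes a prescribed solution optimal. B\'erczi, Mendoza-Cadena and Varga proposed to measure the fairness of such a change by its \emph{weighted span}, and minimized it in pseudo-polynomial time using an oracle for the underlying problem. We study how well this objective can be approximated when the costs, the bounds and the changes are integers and the weights are given in binary.

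The problem changes character at a ratio linear in the number $n$ of elements. Approximation within $n^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$, already for shortest paths and bipartite perfect matchings. For an absolute constant $C$, the gap problem with ratio $Cn$ is in $\mathrm{NP}\cap\mathrm{coNP}$ whenever the underlying problem is solvable in polynomial time. For every fixed $a\ge1$, ratio $O(n^a)$ is attainable in oracle-polynomial time if and only if it is attainable in polynomial time for the $n$-dimensional closest vector problem in the $\ell_\infty$-norm. If only oracle calls are counted, then a ratio $24\le\rho\le n/288$ costs $\rho^{\Theta(n/\rho)}$ calls, up to a factor polynomial in the input length.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Inverse optimization starts from a solution of a combinatorial optimization problem and asks how the costs should be altered to make it optimal. The vector of alterations is called the deviation vector. The subject goes back to Burton and Toint~\cite{BT}. Ahuja and Orlin~\cite{AO} showed that, under the $\ell_1$- and $\ell_\infty$-norms, the inverse of a polynomially solvable problem with linear costs is again polynomially solvable.

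B\'erczi, Mendoza-Cadena and Varga~\cite{II} asked for a deviation vector that treats the elements evenly. Their objective, the weighted span, is the length of the shortest interval that contains all weighted coordinates of the vector. They reduced the problem to a search for two parameters and gave a Newton-type algorithm that is pseudo-polynomial in the weights. They also proved that, in the absence of bounds, the optimum is determined by at most two competing solutions. In these respects the span resembles the weighted $\ell_\infty$-norm treated in their first paper~\cite{I}.

Costs are often counted in indivisible units, and then the deviation vector has to be integer. For the weighted $\ell_\infty$-norm this is harmless: the interval is centered at zero, and its length can be found by bisection. For the span, the position of the interval is free as well, and it must be placed where integer multiples of all the weights nearly coincide. Rounding a fractional optimum loses at most twice the largest weight, but this gives no multiplicative guarantee, since the optimum can be much smaller than the weights.

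We show that the integer problem has two sources of difficulty. The competing solutions can encode an integer program, and the weights can encode a lattice. The first difficulty disappears when the approximation ratio becomes linear in the number of elements. For larger polynomial ratios only the second remains, and a family with four members is as hard as an arbitrary family given by an oracle.

\paragraph*{Previous work.}
Objectives of the form maximum minus minimum were studied by Martello, Pulleyblank, Toth and de Werra~\cite{MPTW} under the name of balanced optimization. Integer deviation vectors were considered by Ahmadian, Bhaskar, Sanit\`a and Swamy~\cite{ABSS}, who gave approximation results for several inverse problems. Frank and Murota~\cite{FM} proved a min-max formula for separable convex functions over box-TDI polyhedra that covers a wide class of integer inverse problems. The span is not separable, and we know of no earlier work on its integer inverse version.

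Lagarias~\cite{Lag} proved that simultaneous Diophantine approximation is NP-hard, and Eisenbrand and Rothvo\ss~\cite{ER} obtained inapproximability results for it and for a one-sided variant. Paz and Schnorr~\cite{PS} approximated arbitrary lattices by lattices with cyclic factor groups, and Martin~\cite{Mar} reduced short vector problems to simultaneous approximation. Our reduction from the closest vector problem adapts the perturbation of~\cite{PS}. Aharonov and Regev~\cite{AR} placed gap versions of lattice problems in coNP. To our knowledge, no classical polynomial-time algorithm approximates the closest vector within a polynomial factor, and lattice-based cryptography presumes that none exists~\cite{Reg}.

\paragraph*{Problem formulation.}
We write $[k]\coloneqq\{1,\dots,k\}$. The symbol $\|\cdot\|$ denotes the $\ell_\infty$-norm, $\one$ is the all-ones vector, $\mathbf e_i$ is a unit vector, and $wp$ is the coordinate-wise product of $w$ and $p$.

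An instance consists of a ground set $S$ with $n$ elements, a family $\cF\subseteq2^S$, a member $F^*\in\cF$, costs $c\in\bZ^S$, positive weights $w\in\bQ^S$, and bounds $\ell\le u$ with $\ell(s)\in\bZ\cup\{-\infty\}$ and $u(s)\in\bZ\cup\{+\infty\}$. The family is accessed through an oracle $\cO$ that returns a minimum-cost member for any given cost function. We denote by $L$ the total binary length of $c,w,\ell,u$. A vector $p\in\bZ^S$ is \emph{feasible} if $\ell\le p\le u$ and $F^*$ has minimum $(c-p)$-cost in $\cF$. The \emph{integer span problem} is to minimize
\[
\spa_w(p)\coloneqq\max_{s\in S}w(s)p(s)-\min_{s\in S}w(s)p(s)
\]
over the feasible vectors. The minimum is denoted by $\OPT$, and it is $+\infty$ if there is no feasible vector. An instance is \emph{unconstrained} if all bounds are infinite.

A \emph{$\rho$-approximation algorithm} returns a feasible vector of span at most $\rho\cdot\OPT$, or recognizes that no feasible vector exists. In the \emph{$\rho$-gap problem} we are also given a rational $\delta>0$, and we have to distinguish $\OPT\le\delta$ from $\OPT>\rho\delta$.

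In the \emph{closest vector problem} (CVP) in dimension $m$, we are given a basis of a lattice $\Lambda\subseteq\bQ^m$ and a target $t\in\bQ^m$, and we minimize $\|x-t\|$ over $x\in\Lambda$. The lattice need not have full rank. It can be completed to full rank by adding long vectors orthogonal to it, without creating new lattice points within any prescribed distance of $t$.

\paragraph*{Our results.}
We prove the following statements about the integer span problem.
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item For every fixed $\varepsilon>0$, the $n^{1-\varepsilon}$-gap problem is NP-hard for shortest paths and for bipartite perfect matchings (Theorem~\ref{thm:np}). For an absolute constant $C$, the $Cn$-gap problem is in $\mathrm{NP}\cap\mathrm{coNP}$ for every polynomially solvable underlying problem (Theorem~\ref{thm:conp}). Thus the exponent $1$ in this many-one hardness result is best possible unless $\mathrm{NP}=\mathrm{coNP}$.
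\item A $\gamma$-approximation for CVP in dimension $n+1$ gives an $O(n+\gamma)$-approximation in oracle time polynomial in $L$ and $\gamma$ (Theorem~\ref{thm:cvp}). Conversely, a $\rho$-approximation for spanning trees in graphs with $m+4$ edges gives a $36\rho$-approximation for CVP in dimension $m$ (Theorem~\ref{thm:lattice}). Without a CVP subroutine, ratio $2^{O(n)}$ is attainable in oracle-polynomial time (Theorem~\ref{thm:exp}).
\item If computation between oracle calls is free, then $\rho^{O(n/\rho)}\poly(L)$ calls suffice for any ratio $24\le\rho\le n$ (Theorem~\ref{thm:calls}). For $1\le\rho\le n/288$, even randomized algorithms need $\rho^{\Omega(n/\rho)}$ calls on inputs of length $\poly(n)$ (Theorem~\ref{thm:oracle}). Hence polynomially many calls suffice if and only if $\rho=\Omega(n)$.
\end{enumerate}
The upper bounds allow bound constraints, while the lower bounds use unconstrained instances. The binary encoding of the weights matters: the problem can be solved exactly in pseudo-polynomial time in the sense of~\cite{II} (Corollary~\ref{cor:pseudo}).

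\medskip
Section~\ref{sec:special} describes deviation vectors of a special form. Section~\ref{sec:alg} derives the approximation and coNP results from one scheme, and Section~\ref{sec:lower} contains the lower bounds. One lemma on lattices is proved in the appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Optimal deviation vectors}\label{sec:special}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Put $\sigma(s)\coloneqq1$ for $s\in F^*$ and $\sigma(s)\coloneqq-1$ otherwise. We write $x\preceq y$ if $\sigma x\le\sigma y$. The \emph{slack} of $F\in\cF$ at $x\in\bR^S$ is
\[
\slk_F(x)\coloneqq(c-x)(F)-(c-x)(F^*)=c(F)-c(F^*)+\sum_{s\in F\triangle F^*}\sigma(s)x(s).
\]
Slacks are monotone with respect to $\preceq$, and they are integers at integer vectors. An integer vector within the bounds is feasible exactly when all its slacks are nonnegative. One call to $\cO$ finds a set of minimum slack at a given $x$.

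A vector $p\in\bZ^S$ \emph{fits} into the \emph{window} $[a,b]$ if $\ell\le p\le u$ and $a\le w(s)p(s)\le b$ for all $s$. The integer counterpart of the special vectors of~\cite{II} is
\[
p_{[a,b]}(s)\coloneqq
\begin{cases}
\min\{u(s),\lfloor b/w(s)\rfloor\}&\text{if $s\in F^*$},\\
\max\{\ell(s),\lceil a/w(s)\rceil\}&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:window}
If $p$ fits into $[a,b]$, then so does $p_{[a,b]}$, and $p\preceq p_{[a,b]}$. If in addition $p$ is feasible, then so is $p_{[a,b]}$.
\end{lemma}
\begin{proof}
The vectors that fit are the integer points of a box. If there are any, then $p_{[a,b]}$ is the largest of them with respect to $\preceq$. The last statement follows from the monotonicity of the slacks.
\end{proof}

To \emph{test} a window is to check whether $p_{[a,b]}$ fits and is feasible. This takes one oracle call. A successful test gives a feasible vector of span at most $b-a$. If $p_{[a,b]}$ fits but the test fails, then the oracle returns a set $F$ with $\slk_F(p_{[a,b]})\le-1$.

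After scaling $w$ to be integer, the problem is an integer program in $p,a,b$, each of whose inequalities has size polynomial in $L$. A feasible instance therefore has an optimal solution of polynomial size~\cite[Section~17.1]{Sch}. We fix a number $R\le2^{\poly(L)}$ such that some optimal vector fits into $[-R,R]$ whenever the instance is feasible. Testing this window decides feasibility. Whenever $w$ is rescaled, $R$ is rescaled with it.

\begin{cor}\label{cor:pseudo}
Suppose that $1/w(s)$ is an integer for every $s$, and let $\|w\|_{-1}\coloneqq\sum_s1/w(s)$. Then the integer span problem can be solved exactly in oracle time polynomial in $L$ and $\|w\|_{-1}$.
\end{cor}
\begin{proof}
Each endpoint of an optimal window is an integer multiple of some weight, so there are at most $\|w\|_{-1}$ possibilities for its fractional part. Fix the two fractional parts $a_0,b_0$, and let $a=a_0+i$ and $b=b_0+j$ with $i,j\in\bZ$. The box in Lemma~\ref{lem:window} has the limits
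\[
\max\{\ell(s),\lceil a_0/w(s)\rceil+i/w(s)\}\quad\text{and}\quad\min\{u(s),\lfloor b_0/w(s)\rfloor+j/w(s)\}.
\]
Use these formulas for real $i,j$ as well. The side lengths of the box and the slacks at its largest corner are then minima of affine functions of $(i,j)$ with coefficients of polynomial size. Their nonnegativity, together with $|i|,|j|\le R+1$, defines a polygon whose separation problem takes one oracle call. In fixed dimension, a linear function can be minimized over the integer points of such a set in oracle-polynomial time~\cite[Section~6.7]{GLS}. We minimize $j-i$, and take the shortest window over all $a_0,b_0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Algorithm}\label{sec:alg}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The scheme has a parameter $M\ge6$ and yields the ratio $4M$. It consists of the following steps.
\smallskip

\noindent\textbf{Step 1. Guessing the optimum.} We scale the weights so that we are looking for a vector of span at most $1$.
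\smallskip

\noindent\textbf{Step 2. Locating the window.} The fractional problem confines the center of the window to an interval. We cover this interval by pieces on which the slacks of the fractional problem change only by a small factor.
\smallskip

\noindent\textbf{Step 3. Learning from a failed test.} We take a well-balanced integer vector, feasible or not, and test a window of radius $M$ around it. If the test fails, then the slack of the returned set varies by only $O(n/M)$ over all vectors of interest in the piece.
\smallskip

\noindent\textbf{Step 4. Solving the subproblems.} For $M>16n$, integrality turns this information into an equation, and the dimension drops. This resembles Lenstra's method of flat directions~\cite{Len}, except that no branching is needed. For smaller $M$, we obtain a polynomial equation of low degree.

\subsection{Guessing the optimum}

It suffices to solve the following task.
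\begin{equation}\tag{$*$}\label{task}
\text{Find a feasible vector of span at most $2M$, or conclude that $\OPT>1$.}
\end{equation}

\begin{lemma}\label{lem:guess}
A $4M$-approximation can be obtained by solving \eqref{task} for $\poly(L,\log M)$ rescalings of the weights.
\end{lemma}
\begin{proof}
Check feasibility, and scale $w$ to be integer. For $i=0,1,\dots$, solve \eqref{task} with the weights $w/\delta_i$, where $\delta_i\coloneqq2^i/(4M)$, until a vector is found. This happens at the latest when $\delta_i\ge2R$. The $w$-span of the vector is at most $2M\delta_i$. If $i=0$, then the span is an integer not exceeding $1/2$, so it is zero. Otherwise $\OPT>\delta_i/2$, and the claim follows.
\end{proof}

\subsection{Locating the window}

Let $\ell^*\coloneqq\max_sw(s)\ell(s)$ and $u^*\coloneqq\min_sw(s)u(s)$. For $\Delta\in\bR$ and $F\in\cF$, define
\[
x_\Delta(s)\coloneqq\frac{\Delta+\sigma(s)}{w(s)},\qquad g_F(\Delta)\coloneqq\slk_F(x_\Delta),\qquad \nu(F)\coloneqq\sum_{s\in F\triangle F^*}\frac1{w(s)}.
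\]
Each $g_F$ is affine. If $\|wp-\Delta\one\|\le1$, then $0\le\sigma(s)w(s)(x_\Delta(s)-p(s))\le2$ for all $s$, and hence
\begin{equation}\label{eq:sandwich}
g_F(\Delta)-2\nu(F)\le\slk_F(p)\le g_F(\Delta).
\end{equation}
Let $I$ be the set of integers $\Delta$ such that
\[
|\Delta|\le R+1,\qquad \ell^*+M\le\Delta\le u^*-M,\qquad g_F(\Delta)\ge0\ \text{ for all $F\in\cF$}.
\]
The members of $I$ are consecutive integers.

\begin{lemma}\label{lem:locate}
In oracle-polynomial time, one can either solve \eqref{task}, or compute the endpoints of $I\ne\emptyset$ and guarantee the following: if $\OPT\le1$, then $\|wp-\Delta\one\|\le1$ for some feasible $p$ and some $\Delta\in I$.
\end{lemma}
\begin{proof}
Test the windows $[\ell^*-2,\ell^*+M+1]$ and $[u^*-M-1,u^*+2]$, omitting a window if the corresponding bound is infinite. Their length is $M+3\le2M$, so a successful test solves \eqref{task}.

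Suppose that no test succeeds and that $\OPT\le1$. Take an optimal $p$ that fits into $[-R,R]$, and let $\Delta\coloneqq\lceil\min_sw(s)p(s)\rceil$. Then $\|wp-\Delta\one\|\le1$, $|\Delta|\le R+1$ and $\ell^*-1\le\Delta\le u^*+1$. If $\Delta<\ell^*+M$ or $\Delta>u^*-M$, then $p$ fits into one of the tested windows, contradicting Lemma~\ref{lem:window}. By \eqref{eq:sandwich}, all $g_F(\Delta)$ are nonnegative. Thus $\Delta\in I$.

For any $\Delta$, one oracle call either confirms that all $g_F(\Delta)$ are nonnegative, or gives an affine function $g_F$ that is negative on a half-line starting at $\Delta$. Bisection therefore finds a member of $I$ and then both endpoints, or shows that $I=\emptyset$. In the latter case $\OPT>1$.
\end{proof}

From now on we assume the second outcome. For $z\in I$, let $h(z)$ be the distance from $z$ to the nearer endpoint of $I$. As $g_F$ is nonnegative at $z\pm h(z)$, for every $\theta\ge0$ we have
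\begin{equation}\label{eq:stable}
|\Delta-z|\le\theta h(z)\quad\Longrightarrow\quad|g_F(\Delta)-g_F(z)|\le\theta g_F(z).
\end{equation}

\begin{lemma}\label{lem:cover}
For every integer $K\ge2$, one can list a set $Z\subseteq I$ of size $O(K\log(|I|+1))$ such that each $\Delta\in I$ satisfies $|\Delta-z|\le h(z)/K$ for some $z\in Z$.
\end{lemma}
\begin{proof}
Let $k_0\coloneqq0$ and $k_{i+1}\coloneqq k_i+\lfloor k_i/K\rfloor+1$, and let $Z$ consist of the points $z\in I$ for which $h(z)$ occurs in this sequence. The size bound follows from $k_1=1$ and $k_{i+1}\ge(1+1/K)k_i$. If $k_i\le h(\Delta)<k_{i+1}$, then moving $\Delta$ by $h(\Delta)-k_i\le k_i/K$ towards the nearer endpoint gives a point $z$ with $h(z)=k_i$.
\end{proof}

Each $z\in Z$ defines a subproblem. Consider the injective affine map
\[
\Psi_z(p,\Delta)\coloneqq\left(wp-\Delta\one,\ \frac{K(\Delta-z)}{\max\{h(z),1\}}\right)\in\bR^{n+1}.
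\]
A pair $(p,\Delta)\in\bZ^S\times\bZ$ is a \emph{$\gamma$-candidate} for $z$ if $\|\Psi_z(p,\Delta)\|\le\gamma$. For $\gamma<K$, such a pair satisfies
\begin{equation}\label{eq:cand}
|\Delta-z|\le\gamma h(z)/K,\quad\text{and in particular}\quad\Delta\in I.
\end{equation}
This also holds when $h(z)=0$, since $\Delta-z$ is then an integer of absolute value less than $1$. A \emph{good pair} is a $1$-candidate whose vector $p$ is feasible. By Lemmas~\ref{lem:locate} and~\ref{lem:cover}, if no $z\in Z$ has a good pair, then $\OPT>1$.

\subsection{Learning from a failed test}

Enlarging the window moves every element of small weight far in the favorable direction. A set that remains violated must therefore differ from $F^*$ mostly in elements of large weight, and these have little room to move. The next lemma makes this precise.

\begin{lemma}\label{lem:fail}
Let $1\le\gamma\le M/6$, and let $\Delta\in I$ and $p\in\bZ^S$ satisfy $\|wp-\Delta\one\|\le\gamma$. If the test of $[\Delta-M,\Delta+M]$ fails, then it returns a set $F$ with
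\[
\slk_F(p)<0,\qquad\nu(F)\le\frac{4n}M,\qquad g_F(\Delta)\le\frac{4\gamma n}M-1.
\]
In particular, the test succeeds if $M>4\gamma n$.
\end{lemma}
\begin{proof}
The window is contained in $[\ell^*,u^*]$. Hence $p$ fits into it, and the bounds do not truncate the vector $\bar p\coloneqq p_{[\Delta-M,\Delta+M]}$. By Lemma~\ref{lem:window}, $\bar p$ fits and $p\preceq\bar p$. A failed test thus returns a set $F$ with $\slk_F(p)\le\slk_F(\bar p)\le-1$.

Call $s$ \emph{light} if $w(s)\le M/2$, and \emph{heavy} otherwise. Write $\nu(F)=\nu_1+\nu_2$, where $\nu_1$ and $\nu_2$ are the contributions of the light and the heavy elements. Then $\nu_2\le2n/M$. Using the definition of $\bar p$ for light elements and $p\preceq\bar p$ for heavy ones, we get
\[
\sigma(s)w(s)\bigl(\bar p(s)-x_\Delta(s)\bigr)\ge
\begin{cases}
M-w(s)-1\ge2\gamma&\text{if $s$ is light},\\
-\gamma-1\ge-2\gamma&\text{if $s$ is heavy}.
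\end{cases}
\]
Dividing by $w(s)$ and summing over $F\triangle F^*$ gives
\[
-1\ge\slk_F(\bar p)\ge g_F(\Delta)+2\gamma(\nu_1-\nu_2).
\]
Since $g_F(\Delta)\ge0$, we have $\nu_1<\nu_2$, and so $\nu(F)\le4n/M$. Moreover, $0\le g_F(\Delta)\le2\gamma\nu_2-1\le4\gamma n/M-1$, which is impossible for $M>4\gamma n$.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $\gamma\le M/6$ be a positive integer, let $K=2\gamma$, and let $(p,\Delta)$ be a $\gamma$-candidate for $z$. If the test of $[\Delta-M,\Delta+M]$ fails, then the returned set $F$ has $\slk_F(p)<0$, and every $1$-candidate $(p',\Delta')$ for $z$ satisfies
\[
\slk_F(p')\in T_F\coloneqq\left[g_F(z)-\frac{12n}M,\ g_F(z)+\frac{4n}M\right].
\]
\end{lemma}
\begin{proof}
By \eqref{eq:cand}, we have $\Delta\in I$ and $|\Delta-z|\le h(z)/2$. So Lemma~\ref{lem:fail} applies, and \eqref{eq:stable} gives $g_F(z)\le2g_F(\Delta)\le8\gamma n/M$. Similarly, $|\Delta'-z|\le h(z)/(2\gamma)$, and hence
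\[
|g_F(\Delta')-g_F(z)|\le\frac{g_F(z)}{2\gamma}\le\frac{4n}M.
\]
Now apply \eqref{eq:sandwich} to $(p',\Delta')$, using $2\nu(F)\le8n/M$.
\end{proof}

The length $16n/M$ of $T_F$ does not depend on $\gamma$. This is why the losses $n$ and $\gamma$ add up in Theorem~\ref{thm:cvp} instead of multiplying.

\subsection{Solving the subproblems}

We first count oracle calls only. The proof uses the linear independence method of extremal set theory, as in~\cite{ABS}.

\begin{thm}\label{thm:calls}
For $24\le\rho\le n$, there is a deterministic $\rho$-approximation algorithm for the integer span problem that makes $\rho^{O(n/\rho)}\poly(L)$ calls to $\cO$. No bound is claimed on the computation between the calls.
\end{thm}
\begin{proof}
We may assume that $\rho$ is an integer. Let $M=\rho/4$, $\gamma=1$ and $K=2$, and fix $z\in Z$. In iteration $j$, choose a $1$-candidate $(p_j,\Delta_j)$ with $\slk_{F_i}(p_j)\ge0$ for all $i<j$. There are finitely many $1$-candidates, so this can be done by enumeration. If there is no such candidate, then $z$ has no good pair. Otherwise test $[\Delta_j-M,\Delta_j+M]$. A successful test solves \eqref{task}, and a failed test returns the set $F_j$.

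For each failed test, define the polynomial
\[
P_j(x)\coloneqq\prod_{v\in T_{F_j}\cap\bZ,\ v\ge0}\bigl(\slk_{F_j}(x)-v\bigr).
\]
It has $n$ variables and degree at most $d\coloneqq\lfloor64n/\rho\rfloor+1$. We have $P_j(p_j)\ne0$, since $\slk_{F_j}(p_j)<0$. For $k>j$, the number $\slk_{F_j}(p_k)$ is a nonnegative integer, and it lies in $T_{F_j}$ by Lemma~\ref{lem:thin}. Hence $P_j(p_k)=0$. The polynomials are therefore linearly independent, and their number is at most
\[
\binom{n+d}{d}\le\bigl(\mathrm e(1+n/d)\bigr)^d=\rho^{O(n/\rho)}.
\]
Lemmas~\ref{lem:guess}--\ref{lem:cover} contribute a factor $\poly(L)$.
\end{proof}

If $M>16n$, then $T_F$ contains at most one integer, and the search for the next candidate becomes a closest vector problem. This leads to Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Solving the subproblem of $z$.}\label{alg}
\DontPrintSemicolon
\KwIn{A positive integer $\gamma$ and a point $z\in Z$, where $M=17n+6\gamma$ and $K=2\gamma$.}
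\KwOut{A feasible vector of span at most $2M$, or \texttt{No good pair}.}
$\cE\gets$ the empty system of equations\;
\While{$\cE$ has an integer solution}{
Find a $\gamma$-candidate $(p,\Delta)$ satisfying $\cE$, or conclude that no $1$-candidate satisfies $\cE$ and \Return{\texttt{No good pair}}\label{line:cvp}\;
\lIf{the test of $[\Delta-M,\Delta+M]$ succeeds}{\Return{$p_{[\Delta-M,\Delta+M]}$}}
$F\gets$ the set returned by the test\;
\lIf{$T_F$ contains no nonnegative integer}{\Return{\texttt{No good pair}}}
Add the equation $\slk_F(\cdot)=v$ to $\cE$, where $v$ is the integer in $T_F$\;
}
\Return{\texttt{No good pair}}\;
\end{algorithm}

\begin{lemma}\label{lem:alg}
However line~\ref{line:cvp} is carried out, Algorithm~\ref{alg} is correct and stops after at most $n+1$ iterations.
\end{lemma}
\begin{proof}
At a good pair, the slack of $F$ is a nonnegative integer, and it lies in $T_F$ by Lemma~\ref{lem:thin}. Thus every good pair satisfies $\cE$ throughout, and each negative answer is correct. The current vector $p$ satisfies the old equations but not the new one, because $\slk_F(p)<0\le v$. So each added equation lowers the dimension of the solution set of $\cE$ in $\bR^S$ or makes it empty.
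\end{proof}

\begin{thm}\label{thm:cvp}
Let $\gamma$ be a positive integer. Given $\cO$ and a subroutine that approximates CVP in dimension $n+1$ within the factor $\gamma$, the integer span problem can be approximated within $68n+24\gamma$ in oracle time polynomial in $L$ and $\gamma$.
\end{thm}
\begin{proof}
The integer pairs $(p,\Delta)$ satisfying $\cE$ form a translate of a lattice or the empty set. The Hermite normal form gives a description of this set in polynomial time~\cite[Chapter~5]{Sch}. Finding a point of minimum norm in its image under $\Psi_z$ is an instance of CVP in dimension $n+1$. If the subroutine returns a point of norm at most $\gamma$, then we have a $\gamma$-candidate. Otherwise no $1$-candidate satisfies $\cE$. This implements line~\ref{line:cvp}. Running the algorithm for all $z\in Z$ solves \eqref{task}, and Lemma~\ref{lem:guess} gives the ratio $4M$.
\end{proof}

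\begin{thm}\label{thm:conp}
There is an absolute constant $C$ with the following property. For every class of instances on which $\cO$ is realized by a polynomial-time algorithm, the $Cn$-gap problem belongs to $\mathrm{NP}\cap\mathrm{coNP}$ as a promise problem.
\end{thm}
\begin{proof}
An optimal vector of polynomial size certifies $\OPT\le\delta$. For the other side, scale the weights so that $\delta=1$.

Aharonov and Regev~\cite{AR} give a constant $C_0$ and a polynomial-time verifier that takes a lattice in dimension $m$, a target and a radius $r$. It accepts some witness if the Euclidean distance from the target to the lattice exceeds $C_0\sqrt m\,r$, and it accepts none if this distance is at most $r$. Take $m=n+1$, $r=\lceil\sqrt m\rceil$ and $\gamma\coloneqq\lceil2C_0\rceil m$. Then a witness exists if the $\ell_\infty$-distance exceeds $\gamma$, and none exists if it is at most $1$. Choose $C$ so that $2M=34n+12\gamma\le Cn$ for all $n$.

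Our verifier runs the procedure of Lemma~\ref{lem:locate}, and then Algorithm~\ref{alg} for all $z\in Z$. At each execution of line~\ref{line:cvp}, it reads from the certificate either a $\gamma$-candidate satisfying $\cE$ or a witness for the corresponding lattice instance, and checks it. It accepts if it reaches the conclusion $\OPT>1$. By Lemma~\ref{lem:alg}, this takes polynomial time, and the conclusion is always correct.

Suppose that $\OPT>Cn$. Then no test can succeed. At each execution of line~\ref{line:cvp}, at least one of the two kinds of answer exists. Hence some certificate is accepted.
\end{proof}

The set $Z$ in Theorem~\ref{thm:cvp} grows with $\gamma$, so we cannot simply insert an exponential approximation for CVP. We use instead the following lemma, which controls one coordinate separately. Its proof is deferred to Appendix~\ref{app}.

\begin{lemma}\label{lem:slab}
There is an explicit integer $\Gamma_m=2^{O(m)}$ with the following property. Given a rational translate of a full-rank lattice in $\bQ^m$ that contains a point of norm at most $1$, one can find in polynomial time a point $x$ of this translate with $\|x\|\le\Gamma_m$ whose last coordinate lies in $[-3,3]$.
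\end{lemma}

\begin{thm}\label{thm:exp}
The integer span problem can be approximated within $2^{O(n)}$ in oracle-polynomial time.
\end{thm}
\begin{proof}
Let $\gamma=\Gamma_{n+1}$, $M=6\gamma n$ and $K=4$. For each $z\in Z$, apply Lemma~\ref{lem:slab} to $\Psi_z(\bZ^{n+1})$. If we never obtain a point with the stated bounds, then there is no good pair, and $\OPT>1$. Otherwise we obtain an integer pair with $\|wp-\Delta\one\|\le\gamma$ and $|\Delta-z|\le\frac34\max\{h(z),1\}$. Then $\Delta\in I$, and the test of $[\Delta-M,\Delta+M]$ succeeds by Lemma~\ref{lem:fail}. This solves \eqref{task}, and Lemma~\ref{lem:guess} applies.
\end{proof}

The results of this section extend to the model of~\cite{II} with $k$ cost functions, provided that they are all integer. The slacks are then indexed by a set and a cost function, and each oracle call is replaced by $k$ calls.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
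\section{Lower bounds}\label{sec:lower}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Encoding integer programs}

Slacks are monotone, so on their own they cannot express a general system of inequalities. However, a small span forces elements of equal weight to receive equal changes, whether or not they belong to $F^*$. This lets a variable occur with both signs. The next lemma perturbs the unit weights so that the solutions of the system can indeed be realized with a small span.

\begin{lemma}\label{lem:weights}
Let $V$ be an integer matrix with $N$ columns, let $U\coloneqq(V,-V)$, and let $m\ge2$ be an integer. One can compute in polynomial time a rational vector $\omega\in[2/3,2]^{2N}$ with the following property. If $x\in\bZ^N$ and $e\in\bR^N$ satisfy $Vx=Ve$ and $\|e\|\le1/m$, then there is a $q\in\bZ^{2N}$ with $Uq=Vx$ and $\spa_\omega(q)\le8/m$. The length of $\omega$ is polynomial in $N$, $\log m$ and the length of the largest entry of $V$.
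\end{lemma}
\begin{proof}
Let $b_1,\dots,b_k$ be integer vectors that form a basis of the real kernel of $U$. By Cramer's rule, they can be chosen with length polynomial in $N$ and the length of the largest entry of $V$. Note that $U\one=0$, so $k\ge1$. Put
\[
Q\coloneqq m\sum_{i=1}^k\|b_i\|,\qquad\alpha\coloneqq\one+\sum_{i=1}^kQ^{-i}b_i,\qquad\omega_j\coloneqq1/\alpha_j.
\]
Since $\|\alpha-\one\|\le1/m\le1/2$, the entries of $\omega$ lie in $[2/3,2]$.

Given $x$ and $e$, write $(x-e,0)=\sum_i\theta_ib_i$. Let $d_i$ be the integer for which the fractional part of $\theta_i$ lies in $[d_i/Q,(d_i+1)/Q)$, and let $\Delta\coloneqq\sum_id_iQ^{i-1}$. The fractional part of $\Delta Q^{-i}$ lies in the same interval. So there are integers $z_i$ with $|\theta_i+z_i-\Delta Q^{-i}|\le1/Q$. The integer vector $q\coloneqq(x,0)+\Delta\one+\sum_iz_ib_i$ satisfies $Uq=Vx$ and
\[
\|q-\Delta\alpha\|=\Bigl\|(e,0)+\sum_{i=1}^k(\theta_i+z_i-\Delta Q^{-i})b_i\Bigr\|\le\frac2m.
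\]
Therefore $|\omega_jq_j-\Delta|\le4/m$ for all $j$.
\end{proof}

In the next two constructions, each element of $S$ has a \emph{type} $j\in[2N]$ and the weight $\omega_j$. A vector $q=(q^+,q^-)\in\bZ^N\times\bZ^N$ \emph{induces} the deviation vector $p$ that equals $q_j$ on the elements of type $j$. As all weights are at least $2/3$, every integer vector of span less than $2/3$ is induced.

We say that a set $F$ \emph{encodes} the inequality $vx\ge b$ if $c(F^*)-c(F)=b$ and the sum of $\sigma$ over the elements of type $j$ in $F\triangle F^*$ is $(v,-v)_j$ for every $j$. For an induced vector we then have
\begin{equation}\label{eq:encode}
\slk_F(p)=v(q^+-q^-)-b.
\end{equation}

\begin{thm}\label{thm:np}
For every fixed $0<\varepsilon<1$, the $n^{1-\varepsilon}$-gap problem is NP-hard. This holds for unconstrained instances in which $\cF$ consists of the source-sink paths of an acyclic digraph, and also for those in which it consists of the perfect matchings of a disjoint union of even cycles.
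\end{thm}
\begin{proof}
Take a 3-SAT formula in which no clause repeats a variable. Write it in the usual way as a system of $r$ inequalities in an integer vector $\xi$, including $0\le\xi\le1$. Each inequality involves between one and three variables, with coefficients $\pm1$. Let $m\coloneqq(145r)^{\lceil1/\varepsilon\rceil}$, and substitute $\xi=my+z$. The resulting system $Vx\ge b$ in $x=(y,z)$ has an integer solution if and only if the formula is satisfiable. Take $\omega$ from Lemma~\ref{lem:weights}.

For the $i$th row $v$ of $V$, create two new disjoint sets $A_i$ and $B_i$. For each $j$, put $|(v,-v)_j|$ elements of type $j$ into $A_i$ if $(v,-v)_j$ is positive, and into $B_i$ if it is negative. Then $m+1\le|A_i|=|B_i|\le3(m+1)$, and so $n\le12rm$. One element of $A_i$ has cost $b_i$, and all other costs are zero. A member of $\cF$ is obtained by choosing one of $A_i$ and $B_i$ for each $i$, and $F^*\coloneqq\bigcup_iA_i$.

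To realize $\cF$ by paths, let $A_i$ and $B_i$ be two parallel directed paths, and join these pairs in series. To realize it by matchings, let the elements of $A_i$ and $B_i$ alternate along a cycle. The set $(F^*\setminus A_i)\cup B_i$ encodes the $i$th inequality, and every slack is a sum of slacks of such sets.

If $\xi$ is a satisfying assignment, apply Lemma~\ref{lem:weights} to $x=(0,\xi)$ and $e=(\xi/m,0)$. By \eqref{eq:encode}, the induced vector is feasible, so $\OPT\le8/m$. If the formula is unsatisfiable, then no induced vector is feasible, so $\OPT\ge2/3$. Since $m^\varepsilon>144r$, the ratio of these bounds is $m/12>12rm^{1-\varepsilon}\ge n^{1-\varepsilon}$.
\end{proof}

\subsection{Counting oracle calls}

To match Theorem~\ref{thm:calls}, we use a system in which each of many integer points is excluded by its own inequality, as in the tight examples for Doignon's theorem~\cite{Doi}. A Hadamard matrix lets $O(\rho)$ elements carry a choice among $\Omega(\rho)$ alternatives.

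\begin{thm}\label{thm:oracle}
Let $1\le\rho\le n/288$. Every randomized algorithm that finds a $\rho$-approximation with probability at least $1/2$ makes, in the worst case, at least
\[
\tfrac12(12\rho)^{\lfloor n/(288\rho)\rfloor}-1
\]
calls to $\cO$. This holds for unconstrained instances with $n$ elements and $L\le\poly(n)$.
\end{thm}
\begin{proof}
Let $m$ be the power of two with $12\rho<m\le24\rho$, and let $t\coloneqq\lfloor n/(288\rho)\rfloor$. Then $t\ge1$ and $12mt\le n$. Let $H$ be the Sylvester--Hadamard matrix of order $m$. It is symmetric, has entries $\pm1$, and satisfies $H^2=m\,\mathrm{Id}$ and $H\one=m\mathbf e_1$.

For $j\in[t]$, take variables $y^j,z^j\in\bZ^m$ and write $\xi^j\coloneqq Hy^j+z^j$. Let $Vx\ge b$ be the system
\[
\one^{\mathsf T}\xi^j\ge1\quad(j\in[t]),\qquad\qquad-\sum_{j=1}^t\xi^j_{Y(j)}\ge1-t\quad(Y\in[m]^t).
\]
It has no integer solution: the first group of inequalities gives each $\xi^j$ a coordinate that is at least $1$, and these coordinates violate an inequality of the second group. Take $\omega$ from Lemma~\ref{lem:weights}.

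The coefficients of a variable are bounded in absolute value by $\kappa$, where $\kappa=m$ for the variables $y^j_1$ and $\kappa=1$ for all others. For each of the two types of a variable, create $\kappa$ elements in $F^*$ and $\kappa$ elements outside it, all of cost zero. This makes $t(12m-4)$ elements. Add two pairs of elements of type $1$. Each pair has one element outside $F^*$, of cost zero, and one element in $F^*$, of cost $1$ for the first pair and $1-t$ for the second. Pad the ground set to size $n$ with unused elements of type $1$.

Each inequality can now be encoded by a set $F$. We place into $F\triangle F^*$ the elements required by its coefficients, together with the pair that carries its right-hand side. Distinct inequalities give distinct sets. Let $\cF_0$ consist of these sets and $F^*$. Let $F_Y$ be the set belonging to $Y\in[m]^t$, and put $\cF_Y\coloneqq\cF_0\setminus\{F_Y\}$.

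The point $x$ given by $y^j=0$ and $z^j=\mathbf e_{Y(j)}$ violates only the inequality of $Y$. The real point $e$ given by $y^j=H\mathbf e_{Y(j)}/m$ and $z^j=0$ has norm $1/m$ and yields the same vectors $\xi^j$, so $Vx=Ve$. By Lemma~\ref{lem:weights} and \eqref{eq:encode}, the instance with family $\cF_Y$ has $\OPT\le8/m$. A correct output for it has span at most $8\rho/m<2/3$ and is therefore induced. Every induced vector has a negative slack on $\cF_0$, so $F_Y$ must be its only violated set. Consequently, no vector is a correct output for two different $Y$.

Let the oracle break ties by a fixed order of $2^S$. Suppose that the algorithm makes at most $k$ calls, fix its random choices, and run it on $\cF_0$. If $F_Y$ is never returned, then the run on $\cF_Y$ is identical. So the algorithm is correct for at most $k+1$ choices of $Y$. Averaging over $Y$ and the random choices gives $(k+1)/m^t\ge1/2$.
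\end{proof}

The bound $\OPT\ge2/3$ holds for $\cF_0$, but fails as soon as one set $F_Y$ is removed. Taking $\rho=1$, we see that $2^{\Omega(n)}$ members of $\cF$ may be needed to determine the integer optimum, where the min-max theorem of~\cite{II} needs two. Also, $(n/\rho)\log(12\rho)=O(\log n)$ forces $\rho=\Omega(n)$. Together with Theorem~\ref{thm:calls}, this gives the following.

\begin{cor}
When only oracle calls are counted, a ratio $\rho(n)\ge1$ can be attained with $\poly(L)$ calls if and only if $\rho(n)=\Omega(n)$.
\end{cor}

\subsection{Encoding lattices}

It remains to show that the CVP subroutine in Theorem~\ref{thm:cvp} is necessary.

\begin{thm}\label{thm:lattice}
Let $\rho\ge1$. CVP in dimension $m$ can be approximated within $36\rho$, in time polynomial in the input length and $\log\rho$, using one call to a $\rho$-approximation algorithm for an unconstrained integer span problem with $n=m+4$. In this instance, $\cF$ consists of the four spanning trees of a path with two doubled edges.
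\end{thm}
\begin{proof}
Scale the lattice $\Lambda$ and the target $t$ to be integer. We may assume that $t\notin\Lambda$, so their distance $d$ satisfies $1\le d\le\|t\|$. Complete $\Lambda$ to an integer lattice of full rank without creating points within distance $36\rho\|t\|$ of $t$. By the Hermite normal form, $\Lambda=B\bZ^m$ for a lower triangular integer matrix $B$.
\medskip

\noindent\emph{Perturbing the lattice.} Following the idea of~\cite{PS}, let $E$ be the matrix with ones directly above the diagonal and zeros elsewhere. Choose a multiple $k$ of $\det B$ that exceeds both $12\rho\|t\|$ and $2\sum_{i,j}|B_{ij}|$, and put $A\coloneqq kB^{-1}+E$. This is an integer matrix. From $BAx=kx+BEx$ we get
\[
\tfrac k2\|x\|\le\|BAx\|\le\tfrac{3k}2\|x\|\qquad\text{for all $x\in\bR^m$}.
\]
So $A$ is nonsingular, and $BA$ maps $\Lambda'\coloneqq A^{-1}\bZ^m$ onto $\Lambda$. Let $t'\coloneqq(BA)^{-1}t$, and let $d'$ be its distance from $\Lambda'$. Then $2/(3k)\le d'\le2d/k$. It suffices to find $x\in\Lambda'$ with $\|x-t'\|\le12\rho d'$, since then $\|BAx-t\|\le36\rho d$.

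The last $m-1$ columns of $A$, followed by $\mathbf e_m$, form a lower triangular matrix with unit diagonal. Hence $\bZ^m=A\bZ^m+\bZ\mathbf e_m$, that is, $\Lambda'=\bZ^m+\bZ\beta$ for $\beta\coloneqq A^{-1}\mathbf e_m$. With $D\coloneqq|\det A|$, we have $D\beta\in\bZ^m$.

Choose an integer $q_0\ge3kD\|t'\|$. Let $\alpha\in[1,2)^m$ be congruent to $\beta-t'/q_0$ modulo $\bZ^m$. As $q$ runs over the integers of $[q_0,q_0+D]$ and $y$ runs over $\bZ^m$, the point $x\coloneqq q(\alpha+t'/q_0)-y$ runs over $\Lambda'$. The vectors $q\alpha-y$ and $x-t'$ differ in norm by at most $D\|t'\|/q_0\le d'/2$. Therefore
\begin{equation}\label{eq:distortion}
\tfrac12\|x-t'\|\le\|q\alpha-y\|\le\tfrac32\|x-t'\|.
\end{equation}

\noindent\emph{The instance.} Let $F^*$ be a path with edges $s_1,\dots,s_m,a_1,a_2$, and add edges $b_1,b_2$ parallel to $a_1,a_2$. Set
\[
w(s_i)=1/\alpha_i,\qquad w(a_1)=w(b_2)=1/2,\qquad w(a_2)=w(b_1)=1.
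\]
The only nonzero costs are $c(a_1)=q_0$ and $c(b_2)=q_0+D$. An integer vector $p$ is feasible if and only if $p(a_1)-p(b_1)\ge q_0$ and $p(b_2)-p(a_2)\le q_0+D$.

Call $p$ \emph{aligned} if $p(a_2)=p(b_1)=q$ and $p(a_1)=p(b_2)=2q$ for some integer $q$. Every integer vector of span less than $1/2$ is aligned. An aligned vector is feasible exactly when $q_0\le q\le q_0+D$. With $y_i\coloneqq p(s_i)$, its span lies between $\max_i|y_i/\alpha_i-q|$ and twice this number. By \eqref{eq:distortion} and $\alpha\in[1,2)^m$, a feasible aligned vector and its point $x$ satisfy
\[
\tfrac14\|x-t'\|\le\spa_w(p)\le3\|x-t'\|.
\]
Thus $\OPT\le3d'\le6\|t\|/k<1/(2\rho)$. A $\rho$-approximate solution is therefore aligned, and its point $x$ satisfies $\|x-t'\|\le4\rho\cdot\OPT\le12\rho d'$.
\end{proof}

Theorems~\ref{thm:cvp} and~\ref{thm:lattice} combine into the following equivalence.

\begin{cor}
For every fixed $a\ge1$, the following statements are equivalent.
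\begin{enumerate}[label=(\alph*)]\itemsep0em
\item The integer span problem has an oracle-polynomial $O(n^a)$-approximation algorithm.
\item Its unconstrained version for spanning trees has a polynomial-time $O(n^a)$-approximation algorithm.
\item CVP in the $\ell_\infty$-norm has a polynomial-time $O(m^a)$-approximation algorithm, where $m$ is the dimension.
\end{enumerate}
\end{cor}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A pseudo-polynomial running time, as obtained in~\cite{II} for real deviation vectors, remains possible for integer ones. For integer vectors it cannot be made polynomial unless $\mathrm P=\mathrm{NP}$. A linear approximation ratio is the point at which the number of oracle calls becomes polynomial, and for polynomial ratios from that point on the problem is equivalent to the closest vector problem.

Two questions remain. We do not know whether the gap problem is NP-hard at ratio $\varepsilon n$ for some constant $\varepsilon>0$. Also, the proof of Theorem~\ref{thm:np} uses exchanges of many elements at once, while optimality in a matroid is governed by exchanges of two elements. It would be interesting to know whether, for matroids, the equivalence with the closest vector problem extends to sublinear ratios.

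\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Deferred proof}\label{app}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{proof}[Proof of Lemma~\ref{lem:slab}]
Let $\pi$ denote the last coordinate. Put $D\coloneqq2m4^m$, $Y\coloneqq2mD^2$ and $\Gamma_m\coloneqq D(1+Y^2)$.

Compute an LLL-reduced basis $b_1,\dots,b_m$ of the lattice~\cite{LLL}. Babai~\cite{Bab} showed that the sine of the angle between any vector of such a basis and the span of the others is at least $(\sqrt2/3)^m$. It follows that $\|y_ib_i\|\le4^m\|\sum_jy_jb_j\|$ for all $y\in\bR^m$ and all $i$.

Take a point $x_0=\sum_i\theta_ib_i$ of the translate with $|\theta_i|\le1/2$. Let $x^*=x_0+\sum_iz_ib_i$, with $z\in\bZ^m$, be the promised point of norm at most $1$. As $|\theta_i|\le|\theta_i+z_i|$, we have $\|x_0\|\le D$ and $\|z_ib_i\|\le D$. Discard the basis vectors of norm larger than $D$, since their coefficients $z_i$ vanish. If none remains, then $x_0=x^*$. Otherwise let $a_i\coloneqq\pi(b_i)$ for the remaining vectors, indexed so that $|a_1|$ is largest.

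We choose integers $k_i$ and $q_i$ as follows. If $|a_i|\le1$, let $k_i=0$ and $q_i=1$. If $|a_1|>1$, let $k_1=q_1=1$. For every other $i$, use continued fractions to find $1\le q_i\le D$ and $k_i$ with $|q_ia_i/a_1-k_i|\le1/D$. In all cases $|k_i|\le q_i\le D$, and the lattice vector $v_i\coloneqq q_ib_i-k_ib_1$ satisfies
\[
|\pi(v_i)|\le1\qquad\text{and}\qquad\|v_i\|\le2D^2\|b_i\|.
\]
For the second bound, note that either $v_i=b_i$ or $\|b_i\|>1$.
\medskip

\noindent\textbf{Case 1:} $\|v_i\|<Y^2|\pi(v_i)|$ for some $i$. There is an integer $k$ such that $|\pi(x_0+kv_i)|\le1$ and $|k\pi(v_i)|\le|\pi(x_0)|\le D$. The point $x_0+kv_i$ has norm at most $D+Y^2D$, as required.
\medskip

\noindent\textbf{Case 2:} $\|v_i\|\ge Y^2|\pi(v_i)|$ for all $i$. Then $|a_i-a_1k_i/q_i|\le|\pi(v_i)|\le\|b_i\|/(mY)$. Hence
\begin{equation}\label{eq:rational}
\Bigl|\sum_iy_ia_i-a_1\sum_iy_ik_i/q_i\Bigr|\le1\qquad\text{whenever $\|y_ib_i\|\le Y$ for all $i$}.
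\end{equation}
If $|a_1|\le1$, then all $k_i$ vanish. Applying \eqref{eq:rational} to $z$ shows that $|\pi(x_0)|\le2$, and we return $x_0$.

Suppose that $|a_1|>1$, and let $G$ be the cyclic subgroup of $\bQ$ generated by the numbers $k_i/q_i$. Applying \eqref{eq:rational} to $z$ shows that $|\pi(x_0)+a_1g|\le2$ for some $g\in G$. Euclid's algorithm gives a generator of $G$, hence such a $g$, together with integers $y_i$ satisfying $\sum_iy_ik_i/q_i=g$. Since $k_1/q_1=1$, we may assume that $0\le y_i<q_i$ for $i\ne1$. Then $|y_1|\le|g|+(m-1)D\le2mD$, because $|g|\le D+2$. So \eqref{eq:rational} applies to $y$. The point $x\coloneqq x_0+\sum_iy_ib_i$ satisfies $|\pi(x)|\le3$ and $\|x\|\le D+mY\le\Gamma_m$.
\end{proof}

\end{document}
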